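# Realizability of All Classifications by Fixed-Degree Algebras over Estimation Algorithms Is coNP-Complete for Three or More Nonoverlapping Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**—The degree-$k$ algebraic closure of the model of estimation algorithms (with unit normalizations) is studied in regular problems with $l$ nonoverlapping classes and $q$ test objects. The question is whether the closure, combined with the maximum rule, produces every classification of the test sample. For $l=2$, a rank computation answers it. For every fixed $k\ge1$ and $l\ge3$, the question is shown to be coNP-complete. It remains hard even if, in the negative case, some classification forces $\Omega(q/2^k)$ errors. Under the Exponential Time Hypothesis, it requires time $2^{\Omega(q/2^k)}$, and for the linear closure it requires time $l^{\Omega(q)}$, with absolute constants in the exponents. Maksimov's pairwise rank condition is shown to answer the question in all problems with $q$ test objects exactly when $q<3\cdot2^{k-1}$.

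**Key words:** algebraic approach, estimation algorithms, correct algorithms, nonoverlapping classes, complexity lower bounds.

## INTRODUCTION

In Zhuravlev's algebraic approach [1, 2], a family of recognizing operators is called correct if it produces every matrix of estimates on the test sample. The purpose of this requirement is to guarantee an error-free algorithm whatever the true classification is. For nonoverlapping classes, Maksimov [3] proposed a polynomial-time correctness criterion, consisting of one rank condition for each pair of classes, as a way to find the least degree sufficient for classifying a given sample.

We determine how far such a criterion can be carried. The pairwise condition turns out to be insufficient for three classes. As a test for obtaining all *matrices*, it is easily repaired. Our main result is that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time test exists for obtaining all *classifications*, for any fixed degree and any fixed number $l\ge3$ of classes. For the linear closure, the Exponential Time Hypothesis implies that trying all $l^q$ classifications is optimal up to an absolute factor in the exponent. We also find the exact number of classes that may have to be examined together.

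## 1. STATEMENT OF THE PROBLEM: DEFINITIONS AND DUAL DESCRIPTION OF THE CLOSURES

A recognition problem $Z$ has classes $K_1,\dots,K_l$, where $l\ge2$, and a test sample $X$ of $q$ objects. Each training object lies in exactly one class, and each class contains a training object. A training object partitions $X$ according to the vector of featurewise distances to it. The indicators of the parts, over all training objects of $K_j$, form the *representation* $\Theta^{K_j}$. The problem is *regular* if the training and test samples are disjoint and these indicators, over all $j$, separate the objects of $X$. Only regular problems are considered. The input to our decision problems is the list of representations, and $|Z|$ is its size.

Let $V_j\subseteq\mathbb Q^X$ be the linear hull of $\Theta^{K_j}$. It contains the constant $1$. Put $V=V_1+\dots+V_l$. The product of subspaces is the hull of the elementwise products of their vectors, and $V^0$ consists of the constants.

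As in [3], the weights and normalizations in the model of estimation algorithms (EAs) are equal to one. By D'yakonov's description [2] (see Theorems 3 and 6 and formula (19) in [3]), the estimation matrices of the closure of degree $k$ form the space $U^k\subseteq\mathbb Q^{X\times l}$ spanned by the elementwise products of at most $k$ matrices
$$\theta\otimes \mathbf e_j,\qquad \theta\otimes(\mathbf 1-\mathbf e_j),\qquad \theta\in\Theta^{K_j},\quad 1\le j\le l.$$

**Definition 1.** A *classification* is a map $c:X\to\{1,\dots,l\}$. A matrix $\Gamma$ *errs* at $x$ unless $\Gamma_{x,c(x)}>\Gamma_{xj}$ for all $j\ne c(x)$. The closure $U^k$ is *correct* if $U^k=\mathbb Q^{X\times l}$. It is *weakly correct* if, for every classification, it contains a matrix that makes no errors.

The next lemma is a special case of a realization theorem in [2].

**Lemma 1.** *Let $F_1,\dots,F_l$ be families of $0/1$ functions on $X$ that jointly separate its points. Then a regular problem in which $V_j$ is the hull of $F_j\cup\{1\}$ can be constructed in polynomial time.*

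**Proof.** Introduce a training object of $K_j$ for each $\theta\in F_j\cup\{1\}$. Use one feature, in which this object is at distance $1+\theta(x)$ from $x\in X$. All other pairs of distinct objects are at distance $1$. Nonzero distances lie in $\{1,2\}$, so this is a metric, and it induces the required partitions. ∎

**Lemma 2.** *The space $U^k$ consists of the matrices with columns $f+g_1,\dots,f+g_l$, where $f\in V^k$ and $g_j\in V_jV^{k-1}$.*

**Proof.** The space $U^1$ is spanned by $\theta\otimes\mathbf 1$ and $\theta\otimes\mathbf e_j$ with $\theta\in V_j$. It contains the matrix of ones, so it suffices to take products of exactly $k$ factors. Since $\mathbf e_i\circ\mathbf e_j=0$ for $i\ne j$, a nonzero product is either $(\theta_1\cdots\theta_k)\otimes\mathbf 1$, or $(\theta_1\cdots\theta_k)\otimes\mathbf e_j$ with some factor in $V_j$. All such products occur. ∎

For a given degree $k$, put
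$$N_j=(V_jV^{k-1})^\perp. \tag{1}$$

**Definition 2.** A *dependence* is a matrix $Y$ with columns $y_j\in N_j$ such that $y_1+\dots+y_l=0$. An *obstruction* is a nonzero dependence with at most one positive entry in each row. It *agrees* with $c$ if $Y_{xj}\le0$ whenever $j\ne c(x)$.

**Lemma 3.** *Let $c$ be a classification and $X'\subseteq X$. Some matrix in $U^k$ makes no errors on $X'$ if and only if no obstruction agrees with $c$ and vanishes outside $X'$.*

**Proof.** By Gordan's theorem, finitely many linear functionals on a rational space can be made simultaneously positive if and only if no nontrivial nonnegative combination of them is zero. Apply this on $U^k$ to the functionals $\Gamma_{x,c(x)}-\Gamma_{xj}$, where $x\in X'$ and $j\ne c(x)$.

The coefficient matrices of their nontrivial nonnegative combinations are exactly the nonzero $Y$ that have zero row sums, vanish outside $X'$, and satisfy $Y_{xj}\le0$ for $j\ne c(x)$. By Lemma 2, such a matrix annihilates $U^k$ if and only if $y_j\in N_j$ for all $j$. ∎

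**Theorem 1.** *The closure $U^k$ is correct if and only if there is no nonzero dependence. It is weakly correct if and only if there is no obstruction.*

**Proof.** Every obstruction agrees with some classification, so the second assertion follows from Lemma 3.

Every dependence annihilates $U^k$. Conversely, let $Y\ne0$ annihilate $U^k$. Then $y_j\in N_j$, and $y=\sum_jy_j$ is orthogonal to $V^k$. If $y=0$, then $Y$ is a dependence. Otherwise, $y$ lies in every $N_j$, and $(y,-y,0,\dots,0)$ is a nonzero dependence. ∎

In this notation, the condition in Theorems 4 and 10 of [3] reads
$$N_i\cap N_j=0\quad\text{for all } i\ne j. \tag{2}$$
It excludes exactly the dependences with two nonzero columns, and all of these are obstructions. Hence, for $l=2$, it is equivalent both to correctness and to weak correctness. For $l\ge3$, it implies neither. The gap in [3] is in formula (14), where $V_i^\perp\subseteq V_j$ is inferred from $V_i+V_j=\mathbb Q^X$.

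**Example 1.** On the real line, take the test objects $0,2,6$ and the training objects $1\in K_1$, $4\in K_2$, $3\in K_3$. For $k=1$, the spaces $N_1,N_2,N_3$ are spanned by $(1,-1,0)$, $(0,1,-1)$, and $(-1,0,1)$, respectively. Condition (2) holds, but these vectors are the columns of an obstruction. The classification $0\in K_1$, $2\in K_2$, $6\in K_3$ cannot be obtained.

**Remark 1.** Binary bases of the spaces $V_jV^{k-1}$ can be found in polynomial time by repeatedly multiplying a basis by the generators and discarding dependent vectors. Thus correctness can be tested in polynomial time. The realizability of one classification is a linear program of polynomial size. Therefore, weak correctness belongs to coNP and can be decided in time $l^q|Z|^{O(1)}$.

**Remark 2.** Breaking ties by a fixed order of the classes changes nothing, because $1\otimes\mathbf e_j\in U^k$. The usual threshold rule also leads to the same notion of weak correctness. Indeed, weak correctness implies (2), and hence $V^k=\mathbb Q^X$. A matrix can then be scaled, and each of its rows shifted, so that the thresholds separate the largest entry from the others.

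## 2. LOWER BOUND FOR THE LINEAR CLOSURE

The relation between obtaining all matrices and obtaining all classifications has been studied before. D'yakonov [4] proved the two requirements equivalent for certain families of monotone decision rules, and he treated two nonoverlapping classes in [5]. D'yakonov and Golovina [6] considered the question for linear regression models. We know of no earlier complexity lower bound for weak correctness.

The closest hardness result is the NP-completeness of colorful linear programming, due to Bárány and Onn [7]; its connection with complementarity is developed in [8]. There the vectors are arbitrary, whereas here they are imposed by the EA model. Another related problem, finding *one* linearly separable labeling compatible with partial labels, is NP-hard for three classes [9].

Call a CNF formula *sparse* if each clause has one to three literals and each variable occurs at most five times. The Exponential Time Hypothesis (ETH) states that, for some $\varepsilon>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{\varepsilon n})$. We use two known facts.

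**(A)** Under ETH, there is an $\eta>0$ such that the satisfiability of sparse formulas with $n$ clauses cannot be decided in time $2^{\eta n}n^{O(1)}$. This follows from the sparsification lemma [10] by replacing each variable with a cycle of equivalent copies.

**(B)** For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable sparse formulas from those in which at most a fraction $1-\varepsilon_0$ of the clauses can be satisfied [11].

To match the bound $l^q$, each test object must carry on the order of $\log l$ bits of a truth assignment. The first step below is a standard grouping of variables and packing of equations (compare [12]). The remaining steps express the resulting numbers by binary representations, at an average cost of a bounded number of objects per group.

**Theorem 2.** *Given $l\ge3$ and a sparse formula $\Phi$ with $n\ge(\log_2l)^2$ clauses, one can construct, in time polynomial in $n$ and $l$, a regular problem with $l$ classes and*
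$$q\le 300\,n/\log_2l$$
*test objects in which $U^1$ is weakly correct if and only if $\Phi$ is unsatisfiable.*

**Proof.** Let $s\ge1$ be the largest integer with $s2^s+1\le l$, and put $h=4s$. Then $s\le\log_2l\le3s$ and $n\ge s^2$.

**Step 1 (equations).** For each clause, introduce two Boolean variables $u,u'$ and require that the sum of its literals plus $u+u'$ equal $3$. These equations have a Boolean solution if and only if $\Phi$ is satisfiable. Their left-hand sides take values in $\{0,\dots,5\}$.

Split the equations into $\lceil n/s\rceil$ packets of size at most $s$. In each packet, add the equations with the weights $1,8,8^2,\dots$ and divide by $2^h$. By the uniqueness of base-8 expansions, the Boolean solutions do not change.

Split the variables into $G\le5n/s+1$ groups of size $s$, adding unused variables if necessary. If $a_g\in\{0,1\}^s$ is the assignment of group $g$, the equation of packet $p$ becomes
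$$\sum_g\omega_p(g,a_g)=b_p. \tag{3}$$
Here $\omega_p(g,a)\ge0$ is the contribution of the terms whose variables lie in group $g$. All these numbers are multiples of $2^{-h}$, and
$$0\le b_p\le1,\qquad \sum_p\omega_p(g,a)\le 5s\,8^{s-1}16^{-s}\le1. \tag{4}$$

**Step 2 (test objects).** Let group $1$ form a block by itself, and split the other groups into $\lceil(G-1)/s\rceil$ blocks of at most $s$ groups. Let $i(g)\in\{1,\dots,s\}$ be the position of $g$ in its block. The sample $X$ consists of:

- four *private* objects $\sigma_g,\sigma'_g,\tau_g,\tau'_g$ for each group;
- a *ruler* $\beta_1,\beta'_1,\dots,\beta_h,\beta'_h,\beta''$ for each block;
- an object $\pi_p$ for each packet;
- one more object $*$.

There are at most $G/s+2$ rulers, each of size $8s+1\le9s$. Hence
$$q\le13G+18s+n/s+2\le66n/s+33s\le99n/s\le300n/\log_2l .$$

Give the ruler objects the masses $\mu(\beta_j)=\mu(\beta'_j)=2^{-j}$ and $\mu(\beta'')=2^{-h}$. The total mass of a ruler is less than $2$. For each multiple $t\in[0,1]$ of $2^{-h}$, the ruler of the block containing $g$ has a subset $B_g(t)$ of mass $t$.

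Choose distinct multiples $\kappa_a\in(0,1)$ of $2^{-h}$ for $a\in\{0,1\}^s$. Define $y_{g,a}\in\mathbb Q^X$ as follows. It equals $1,1,\kappa_a,1-\kappa_a$ at $\sigma_g,\sigma'_g,\tau_g,\tau'_g$, respectively. It equals $-\mu$ on the ruler of the block containing $g$, and $-\omega_p(g,a)$ at each $\pi_p$. Its value at $*$ makes the sum of all entries zero; by (4), this value is negative. The other entries are zero.

**Step 3 (classes).** Write $y(T)=\sum_{x\in T}y(x)$. For $k=1$, the space $N_j$ in the problem given by Lemma 1 is defined by $y(X)=0$ and the equations $y(T)=0$, where the indicator of $T$ belongs to $F_j$. We list these sets $T$.

There is a class for each pair $(i,a)$, where $1\le i\le s$ and $a\in\{0,1\}^s$. We arrange that
$$N_{(i,a)}=\operatorname{span}\{y_{g,a}: i(g)=i\}. \tag{5}$$
First take the singletons of all private objects of groups in other positions, and of all ruler objects of blocks with no group in position $i$.

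Next, for each $g$ with $i(g)=i$, take $\{\sigma_g\}\cup B$ and $\{\sigma_g'\}\cup B$, where $B$ runs over the following subsets of mass $1$ in its ruler:

- $\{\beta_1,\dots,\beta_h,\beta''\}$;
- the same set with one $\beta_j$ replaced by $\beta_j'$;
- $\{\beta_1,\dots,\beta_j,\beta_j'\}$ for $1\le j\le h$.

The first two types give $y(\sigma_g)=y(\sigma'_g)$ and $y(\beta_j)=y(\beta_j')$. The third gives $y(\beta_j)=-2^{-j}y(\sigma_g)$ by induction on $j$, and the first then determines $y(\beta'')$. Thus $y=-y(\sigma_g)\mu$ on the ruler.

Finally, take $\{\tau_g\}\cup B_g(\kappa_a)$ and $\{\tau'_g\}\cup B_g(1-\kappa_a)$ for these $g$, and, for every $p$, the set
$$\{\pi_p\}\cup\bigcup_{i(g)=i}\bigl(\{\sigma_g\}\cup B_g(1-\omega_p(g,a))\bigr).$$
This union is disjoint, because groups in the same position lie in different blocks. Together with $y(X)=0$, the equations say exactly that $y=\sum_{i(g)=i}y(\sigma_g)\,y_{g,a}$. This proves (5).

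One more class, indexed by $0$, receives the sets
$$\{\sigma_g\}\cup B_1(1)\ \text{ for all } g,\qquad \{\pi_p,\sigma_1\}\cup B_1(1-b_p)\ \text{ for all } p. \tag{6}$$
Any remaining classes receive all singletons, so their spaces $N_j$ are zero.

The sets separate $X$. Otherwise, the difference of two unit vectors would lie in the spaces (5), whose nonzero vectors have at least four nonzero entries. Lemma 1 therefore applies.

**Step 4 (obstructions).** By (5), a dependence has the columns $\sum_{i(g)=i}\lambda_{g,a}y_{g,a}$ for the classes $(i,a)$, and the column $y_0=-\sum_{g,a}\lambda_{g,a}y_{g,a}$. Put $\lambda=\sum_a\lambda_{1,a}$. On the ruler of group $1$, we have $y_0=\lambda\mu$. Hence the equations given by (6) are
$$\sum_a\lambda_{g,a}=\lambda\ \text{ for all } g,\qquad \sum_{g,a}\lambda_{g,a}\,\omega_p(g,a)=\lambda b_p\ \text{ for all } p. \tag{7}$$

Suppose that $(a_g)$ solves (3). Set $\lambda_{g,a_g}=1$ and the other coefficients to zero. Then (7) holds. In a private row of $g$, only the column $(i(g),a_g)$ is positive. In any other row, only column $0$ can be positive. This is an obstruction.

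Conversely, consider an obstruction and fix $g$. Row $\sigma_g$ contains the numbers
$$\lambda_{g,a}\quad(a\in\{0,1\}^s),\qquad -\lambda, \tag{8}$$
whose sum is zero. Row $\beta_1$ of its ruler contains, in the same columns, negative multiples of these numbers. Therefore, at most one of the numbers (8) is positive and at most one is negative.

*Case 1: $\lambda\ne0$.* For each $g$, exactly one coefficient $\lambda_{g,a_g}$ is nonzero, and it equals $\lambda$. Then (7) gives (3), so $\Phi$ is satisfiable.

*Case 2: $\lambda=0$.* The obstruction is nonzero, so some group $g$ has exactly two nonzero coefficients, $\lambda_{g,a}=-\lambda_{g,a'}=t>0$. Column $(i(g),a)$ is positive in both rows $\tau_g$ and $\tau'_g$. Column $0$ has the entries $t(\kappa_{a'}-\kappa_a)$ and $t(\kappa_a-\kappa_{a'})$ in these rows, and one of them is positive. This contradicts the definition of an obstruction.

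Thus an obstruction exists if and only if $\Phi$ is satisfiable, and Theorem 1 applies. ∎

**Corollary 1.** *Under ETH, there is an absolute constant $\alpha>0$ such that, for each fixed $l\ge3$, the weak correctness of $U^1$ cannot be decided in time $l^{\alpha q}|Z|^{O(1)}$.*

**Proof.** The problems in Theorem 2 satisfy $l^q\le2^{300n}$. Apply (A) with $\alpha=\eta/300$. ∎

## 3. LOWER BOUNDS FOR ALGEBRAIC CLOSURES

For $k>1$, the spaces (1) cannot be prescribed separately, since each involves the representations of all classes. We show that three classes nevertheless suffice to encode the following systems in every degree.

**Definition 3.** A *complementarity system* in rational variables $v_1,\dots,v_d$ consists of homogeneous linear equations with coefficients $0,\pm1$, the inequalities $v_i\ge0$ for all $i$, and the conditions $v_iv_{i'}=0$ for the pairs $\{i,i'\}$ in a given set $P$.

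**Lemma 4.** *Let $k\ge1$, $l\ge3$, and a complementarity system be given. In time polynomial in $2^k$, $l$, and the size of the system, one can construct a regular problem with $l$ classes and $q\le3\cdot2^k(2d+|P|)$ that has the following property. There is a linear bijection $v\mapsto Y(v)$ from the solutions of the linear equations onto the dependences for $U^k$. Each row of $Y(v)$ is zero or consists, in fixed positions and apart from zeros, of one of the lists*
$$(v_i,-v_i),\qquad(-v_i,-v_i,2v_i),\qquad(v_i,v_{i'},-v_i-v_{i'})\ \text{ with }\{i,i'\}\in P. \tag{9}$$
*The second list occurs for every $i$, and the third for every pair in $P$.*

*Consequently, the obstructions correspond exactly to the nonzero solutions of the system, and condition (2) holds.*

**Proof.** **Step 1.** Take a set $I$ of $2d+|P|$ nodes, namely $i$ and $i^*$ for $1\le i\le d$, and the pairs in $P$. Define vectors $z^1(v),z^2(v),z^3(v)\in\mathbb Q^I$ by the table

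| node | $z^1$ | $z^2$ | $z^3$ |
|---|---|---|---|
| $i$ | $v_i$ | $v_i$ | $v_i$ |
| $i^*$ | $v_i$ | $-v_i$ | $0$ |
| $\{i,i'\}$, $i<i'$ | $-v_{i'}$ | $v_i$ | $0$ |

Let $M^a$ be the space of vectors $z^a(v)$, where $v$ solves the linear equations. The coordinates at the nodes $i$ reproduce $v$, and every other coordinate is zero or equals one of these up to sign. Hence $M^a=(E^a)^\perp$ for an explicit list $E^a\subseteq\{0,\pm1\}^I$.

**Step 2.** For each $\nu\in I$, take three cubes $C_{\nu,a}=\{0,1\}^k$, $a=1,2,3$, with coordinates $w_1,\dots,w_k$, and identify their origins to a point $o_\nu$. Let $\widehat X$ be the disjoint union of the resulting sets over $\nu$. The test sample is
$$X=\widehat X\setminus\{o_i:1\le i\le d\}.$$
Define the following *generators* on $\widehat X$:

- $\varphi_\nu$ is the indicator of the three cubes of node $\nu$;
- $u_{a,t}$, for $1\le t\le k-1$, equals $w_t$ on $C_{\nu,a}$ for every $\nu$, and is zero elsewhere;
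- $\psi_{\nu,a}$ equals $w_k$ on $C_{\nu,a}$ and is zero elsewhere;
- for $\epsilon\in E^a$,
$$\theta_{a,\epsilon}=\sum_{\epsilon_\nu=1}\psi_{\nu,a}+\sum_{\epsilon_\nu=-1}(\varphi_\nu-\psi_{\nu,a}).$$

They take values in $\{0,1\}$ and separate points. For $j\le3$, let $F_j$ consist of all $\varphi_\nu$, all $\theta_{a,\epsilon}$, and the functions $u_{j,t}$ and $\psi_{\nu,j}$. For $j>3$, let $F_j$ contain all generators. Restrict these functions to $X$ and apply Lemma 1.

**Step 3.** Let $W_j$ be the space $V_jV^{k-1}$ formed on $\widehat X$. A function $f$ is a multilinear polynomial on each cube. Let $\operatorname{top}(f)\in(\mathbb Q^I)^3$ collect its coefficients of $w_1\cdots w_k$.

The kernel of $\operatorname{top}$ is spanned by the $\varphi_\nu$ and by the monomials of degrees $1,\dots,k-1$ on a single cube, extended by zero. Each of these is $\varphi_\nu$ times at most $k-1$ generators. Thus $W_j$ contains the kernel.

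On $C_{\nu,a}$, the generator $u_{a,t}$ equals $w_t$, and all other generators depend on $w_k$ alone. Among the latter, only $\psi_{\nu,a}$ and $\theta_{a,\epsilon}$ can be nonconstant; their slopes are $1$ and $\epsilon_\nu$. Hence a product of at most $k$ generators can have nonzero $\operatorname{top}$ only if it has one of the forms
$$u_{a,1}\cdots u_{a,k-1}\,\psi_{\nu,a},\qquad u_{a,1}\cdots u_{a,k-1}\,\theta_{a,\epsilon}.$$
Their images are, respectively, the unit vector at $\nu$ and the vector $\epsilon$, both in the $a$th copy of $\mathbb Q^I$.

The products spanning $W_j$ are those with a factor from the list $F_j$. For $j\le3$, they include the first form for $a=j$ only, and the second form for every $a$. For $j>3$, they include all these products, so $N_j=0$.

Let $\chi_{\nu,a}$ equal $(-1)^{w_1+\dots+w_k}$ on $C_{\nu,a}$ and zero elsewhere. These vectors are linearly independent, and $\langle\chi_{\nu,a},f\rangle=(-1)^k\operatorname{top}(f)_{\nu,a}$. For $j\le3$, we obtain
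$$W_j^\perp=\Bigl\{\sum_{a\ne j}\sum_\nu\zeta^a_\nu\,\chi_{\nu,a}:\ \zeta^a\in M^a\Bigr\}.$$
Restriction to $X$ commutes with products. Therefore, $N_j$ consists of the vectors in $W_j^\perp$ that vanish at the deleted points.

**Step 4.** Read the indices $a,j$ modulo $3$. Each $\chi_{\nu,a}$ can occur in only two columns. So columns $y_j\in W_j^\perp$ sum to zero if and only if
$$y_j=\sum_\nu\bigl(z^{j+1}_\nu\chi_{\nu,j+1}-z^{j-1}_\nu\chi_{\nu,j-1}\bigr)$$
for uniquely determined $z^a\in M^a$. At a point of $C_{\nu,a}$ other than the origin, the row consists of $z^a_\nu$, $-z^a_\nu$, and zeros. At $o_\nu$, its first three entries are
$$(z^2_\nu-z^3_\nu,\ z^3_\nu-z^1_\nu,\ z^1_\nu-z^2_\nu).$$
Vanishing at the deleted points means that $z^1_i=z^2_i=z^3_i$ for all $i$. Equivalently, $z^a=z^a(v)$ for a common solution $v$ of the linear equations. The table now gives (9).

The first list in (9) never has two positive entries. The second has at most one if and only if $v_i\ge0$. For $v\ge0$, the third has at most one if and only if $v_iv_{i'}=0$. Finally, the second list shows that every nonzero dependence has three nonzero columns, which proves (2). ∎

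For example, the equation $v_1+v_2=0$ yields, in every degree, a closure that is weakly correct but not correct.

**Theorem 3.** *For every fixed $k\ge1$ and $l\ge3$, deciding the weak correctness of $U^k$ is coNP-complete, even for problems satisfying (2). Under ETH, it cannot be done in time $2^{\alpha q/2^k}|Z|^{O(1)}$, where $\alpha>0$ is an absolute constant.*

**Proof.** Membership in coNP was noted in Remark 1. Let $\Phi$ be a sparse formula with $n$ clauses. Introduce a variable $v_{g,b}$ for each occurrence $b$ of a literal in clause $g$. Let $P$ consist of the pairs of occurrences of opposite literals. Then $d\le3n$ and $|P|\le6n$. Write $\lambda_g=\sum_bv_{g,b}$ and impose the equations
$$\lambda_1=\dots=\lambda_n. \tag{10}$$

In a nonzero solution, every clause has a literal with $v_{g,b}>0$, and no two such literals are opposite. Hence $\Phi$ is satisfiable. Conversely, given a satisfying assignment, set $v_{g,b}=1$ for one true literal in each clause and the other variables to zero.

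Lemma 4 gives a problem with $q\le36\cdot2^kn$ in which $U^k$ is weakly correct if and only if $\Phi$ is unsatisfiable. The assertions follow from (B) and (A). ∎

The next theorem shows that allowing a small fraction of errors does not remove the difficulty.

**Theorem 4.** *There is an absolute constant $\delta>0$ such that, for every fixed $k\ge1$ and $l\ge3$, it is NP-hard to distinguish the following cases, even for problems satisfying (2):*

*(a) $U^k$ is weakly correct;*

*(b) for some classification, every matrix in $U^k$ makes more than $\delta q/2^k$ errors.*

**Proof.** Start with a formula from (B). We keep the variables $v_{g,b}$ and the set $P$, and replace (10) with equations that allow a small set of clauses to be switched off.

**Step 1 (the system).** Fix a rational $\gamma>0$ with $3\gamma<\varepsilon_0$. For fixed even $\Delta\ge4$ and all sufficiently large $n$, one can construct in polynomial time a $\Delta$-regular graph on $n$ vertices whose nontrivial eigenvalues are at most $2\sqrt{\Delta-1}+1$ in absolute value [13]. Choose $\Delta$ so that this bound is at most $\gamma\Delta$ and $t=(1-2\gamma)\Delta$ is an integer. We may assume that $n$ is large, and we identify the vertices with the clauses. Let $A$ be the adjacency matrix. For a vector $y$ supported on a set $S$, the eigenvalue bound and the Cauchy–Schwarz inequality give
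$$y^{\mathrm T}Ay\le\Delta\,(|S|/n+\gamma)\,\|y\|^2. \tag{11}$$

For each ordered pair $(g,h)$ of adjacent vertices, add nonnegative variables $f_{gh},f'_{gh}$. Impose
$$f_{gh}+f'_{gh}=\lambda_h,\qquad\sum_{h\sim g}f_{gh}=t\lambda_g. \tag{12}$$
To keep the coefficients in $\{0,\pm1\}$, write $t\lambda_g$ as the sum of $t$ new variables, each required to equal $\lambda_g$. We say that $g$ *owns* these variables and the $v_{g,b}$, and that $h$ owns $f_{gh}$ and $f'_{gh}$.

There are at most $(3+3\Delta)n$ variables. Lemma 4 gives a problem with $q\le C2^kn$, where $C=36+18\Delta$.

**Step 2 (an obstruction satisfies almost all clauses).** Take a nonzero solution of the system. By (12), the vector $\lambda\ge0$ is nonzero and $A\lambda\ge t\lambda$. If $S$ is its support, then (11) gives $t\le\Delta(|S|/n+\gamma)$. Thus $|S|\ge(1-3\gamma)n>(1-\varepsilon_0)n$. The literals with $v_{g,b}>0$ are consistent and satisfy all clauses in $S$. Therefore, if at most $(1-\varepsilon_0)n$ clauses can be satisfied, case (a) holds.

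**Step 3 (switching off clauses).** We use a standard pruning argument for expanders (compare [14]). Let $D_0$ be a set of at most $\gamma n/2$ vertices. Starting from $D=D_0$, repeatedly add to $D$ a vertex with more than $2\gamma\Delta$ neighbors in $D$.

If $|D|$ reached $2|D_0|>0$, then $D$ would span more than $\gamma\Delta|D|$ edges. Its indicator would violate (11), because $|D|\le\gamma n$. So the process ends with a nonempty complement $S$, disjoint from $D_0$, in which every vertex has at least $t$ neighbors in $S$.

**Step 4 (a satisfying assignment forces many errors).** Suppose that $\Phi$ is satisfiable. Fix a satisfying assignment and a true literal $b(g)$ in each clause. Call a solution *admissible* if $v_{g,b}=0$ for all $b\ne b(g)$.

At least one variable of each pair in $P$ is thereby fixed at zero. By (9), each row $x$ either vanishes for all admissible solutions, or equals one variable $v_{i(x)}$ times a fixed row with one positive entry. Let $c(x)$ be the position of this entry, and define $c$ arbitrarily on the vanishing rows. Then $Y(v)$ agrees with $c$ for every nonzero admissible solution $v$.

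Assume that some $\Gamma\in U^k$ makes at most $\gamma n/2$ errors for $c$. Let $D_0$ consist of the owners of the variables $v_{i(x)}$ at these errors, and take $S$ from Step 3. For each $g\in S$, set $v_{g,b(g)}=1$, and set $f_{gh}=1$ for exactly $t$ neighbors $h\in S$. Set all other $v_{g,b}$ and $f_{gh}$ to zero. The equations determine the remaining variables, and these are nonnegative.

This is a nonzero admissible solution in which all variables owned by vertices outside $S$ vanish. Its obstruction agrees with $c$ and vanishes at every error of $\Gamma$, contrary to Lemma 3. Hence case (b) holds with $\delta=\gamma/(2C)$. ∎

## 4. ESTIMATES OF THE NUMBER OF CLASSES AND OF THE DEGREE

It remains to determine when condition (2) is adequate and what follows for the minimal degree. The next lemma uses the familiar induction for the minimum distance of Reed–Muller codes.

**Lemma 5.** *A nonzero vector $y$ orthogonal to $V^{k-1}$ has at least $2^{k-1}$ positive entries.*

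**Proof.** Since $y\perp1$, it has a positive and a negative entry. This settles $k=1$. For $k>1$, regularity gives a binary $\theta\in V$ separating these two objects. The vectors $\theta y$ and $(1-\theta)y$ are nonzero, have disjoint supports, and are orthogonal to $V^{k-2}$. Apply induction to both. ∎

**Theorem 5.** *Put $r=\lfloor q/2^{k-1}\rfloor$. Every obstruction for $U^k$ has at most $r$ nonzero columns. For all $2\le t\le r$ and $l>t$, there is a regular problem with $q$ test objects and $l$ classes that has an obstruction and in which every nonzero dependence has exactly $t$ nonzero columns.*

*In particular, (2) is equivalent to the weak correctness of $U^k$ in all regular problems with $q$ test objects if and only if $q<3\cdot2^{k-1}$.*

**Proof.** The positive entries of different columns of an obstruction lie in different rows. The upper bound therefore follows from Lemma 5.

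For the example, take $X=\mathbb Z_t\times\{0,1\}^{k-1}$. For $1\le j\le t$, let $V_j$ consist of the functions of the first coordinate that agree at $j$ and $j+1$. For $j>t$, let $V_j=V$ be spanned by all functions of the first coordinate and by the cube coordinates $w_1,\dots,w_{k-1}$. These spaces have binary generators, so Lemma 1 applies.

Write functions on $X$ as multilinear polynomials in $w$ with coefficients in $\mathbb Q^{\mathbb Z_t}$. For $j\le t$, the only restriction on a function in $V_jV^{k-1}$ is that its coefficient of $w_1\cdots w_{k-1}$ lies in $V_j$. Hence $N_j$ is spanned by
$$(\mathbf e_j-\mathbf e_{j+1})\otimes(-1)^{w_1+\dots+w_{k-1}}.$$
For $j>t$, we have $N_j=0$. The displayed vectors sum to zero, and this is their only linear relation up to a factor. Each row of the resulting dependence has one positive entry, so it is an obstruction.

To reach exactly $q$ objects, add new ones, extend the generators by zero, and put the indicators of the new objects in every $V_j$. The spaces $N_j$ are merely extended by zeros.

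The last assertion follows because (2) excludes exactly the obstructions with two nonzero columns. ∎

Corollary 1 of [3] confines the least degree of a correct closure to two consecutive values. The same holds for weak correctness, but choosing between the two values is hard.

**Theorem 6.** *Let $l\ge3$.*

*(i) For $q\ge2$, the least degree that guarantees correctness in all regular problems with $q$ test objects and $l$ classes is $\lfloor\log_2q\rfloor+1$. The same is true for weak correctness.*

*(ii) In a given problem, let $k_0$ be the least $k\ge1$ with $V^k=\mathbb Q^X$. Then $k_0$ is computable in polynomial time, and the least degree of a weakly correct closure is $k_0$ or $k_0+1$. For every fixed $l\ge3$, determining which of them it is is NP-hard.*

**Proof.** (i) By Lemma 5 applied to $y$ and $-y$, a nonzero $y\perp V^{k-1}$ has at least $2^k$ nonzero entries. If $2^k>q$, it follows that $V^{k-1}=\mathbb Q^X$ and all $N_j$ are zero. For $k=\lfloor\log_2q\rfloor$, Theorem 5 with $t=2$ gives a problem with an obstruction. Smaller degrees also fail there, since $U^k\subseteq U^{k+1}$.

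(ii) By the proof of (i) and Remark 1, $k_0$ exists and is computable in polynomial time. For $k<k_0$, a nonzero $y\perp V^k$ gives the obstruction $(y,-y,0,\dots,0)$. For $k=k_0+1$, all $N_j$ are zero. Knowing the least degree decides the weak correctness of every $U^k$, so the hardness follows from Theorem 3. ∎

Part (i) agrees with Theorem 12 of [3] unless $q$ is a power of two. In that case, the value given there must be increased by one.

**Remark 3.** If $k$ is part of the input, hardness persists almost up to the degree in part (i). Fix $\varepsilon>0$ and take $k=\lceil\varepsilon^{-1}\log_2(36n)\rceil$ in the proof of Theorem 3. The reduction remains polynomial, and its problems satisfy $k\ge(1-\varepsilon)\log_2q$.

## 5. CONCLUSIONS

For regular problems with nonoverlapping classes and unit normalizations, the availability of all estimation matrices can be tested in polynomial time, provided that the pairwise condition is replaced by the joint independence of the spaces $N_j$. The availability of all classifications can be tested in polynomial time for two classes and is coNP-complete for three or more, in every fixed degree. Under ETH, its complexity for fixed $k$ and $l\ge3$ is $2^{\Theta(q)}$. For the linear closure, it is $l^{\Theta(q)}$ with constants independent of $l$; both statements ignore factors polynomial in the input size. Whether the factor $\log l$ in the exponent is also necessary for $k\ge2$ is not settled here.
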